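\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\tr}{tr}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}

\title{A One-Trace Proof of Label-Noise Identifiability\\ without Anchor Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classifier trained on noisy labels can be corrected once the \emph{transition matrix} of the noise is known. Li, Liu, Han, Niu and Sugiyama (2021) showed that volume minimization recovers this matrix, together with the clean class-posterior, whenever the posterior is \emph{sufficiently scattered}. The standard proof passes to dual cones and then combines Hadamard's inequality with the inequality of arithmetic and geometric means (AM--GM). In this paper, we prove the same theorem with neither dual cones nor Hadamard's inequality. We write down one matrix with nonnegative entries and take its trace. A single use of AM--GM then yields both optimality and uniqueness. The only other result used is the existence of the singular value decomposition.
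\end{abstract}

\section{Introduction}

Labels that are collected cheaply are often wrong. When the errors depend only on the true class, they are described by a transition matrix, and knowledge of that matrix allows the loss to be corrected. The classical estimators read the matrix off from \emph{anchor points}, which are instances whose true class is certain \citep{liu2016,patrini2017}. Such instances need not exist.

\citet{li2021} removed this requirement with their Volume Minimization Network (VolMinNet). Among all transition matrices that can explain the noisy class-posterior, it selects one whose columns span a simplex of least volume. Their Theorem~1 states that this choice is correct if the clean class-posterior is sufficiently scattered.

\textbf{Motivation.} The proof of that theorem is adapted from \citet{fu2015}, and its core is the shortest argument we know of in the literature. It studies the change of basis $A$ between the true matrix and a competitor. An inclusion of cones is dualized, and the dual cones are identified, in order to bound the length of each row of $A^{-1}$. Hadamard's inequality and AM--GM turn these bounds into a bound on the determinant. For uniqueness, the equality case of Hadamard's inequality makes the rows orthogonal, and their lengths are fixed in a further step. Yet both conclusions concern singular values: $|\det A|$ is their product, and $A$ is orthogonal when they all equal one. This suggests bounding the singular values directly.

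We do so with the test matrix $\one\one^\top-Q$, where $Q$ is the orthogonal polar factor of $A$. The scattering assumption makes every entry of $A^{-1}(\one\one^\top-Q)$ nonnegative. The trace of this product is the number of classes minus the sum of the singular values of $A^{-1}$. Those singular values therefore have mean at most one. If the competitor has no more volume than the truth, their product is at least one, and so each of them equals one.

Section~2 fixes the noise model and Section~3 recalls the criterion. Section~4 states the results, and Section~5 compares the proof with earlier ones. Section~6 gives two examples concerning the hypotheses, and Section~7 concludes. The complete proofs are in Appendix~A.

\section{Label-Noise Learning}

We begin with notation. There are $C\ge2$ classes. The vector $\one\in\R^C$ has all entries equal to one, $\|\cdot\|$ is the Euclidean norm, and inequalities between vectors or matrices are entrywise. We write $\Delta=\{v\in\R^C: v\ge0,\ \one^\top v=1\}$ for the probability simplex and $\cone(M)=\{Mu:u\ge0\}$ for the cone generated by the columns of $M$. All matrices are real.

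An instance $X\in\mathcal X$ has a clean label $Y$ and an observed label $\tilde Y$. Let $p(x),\tilde p(x)\in\Delta$ be the clean and noisy class-posteriors, with entries $P(Y=i\mid X=x)$ and $P(\tilde Y=i\mid X=x)$. Under class-dependent noise they satisfy
\begin{equation}\label{eq:model}
\tilde p(x)=Tp(x)\qquad(x\in\mathcal X),
\end{equation}
where $T_{ij}=P(\tilde Y=i\mid Y=j)$. As in \citet{li2021}, the matrix $T$ is invertible and belongs to
\[
\mathbb T=\{M\in[0,1]^{C\times C}:\ \one^\top M=\one^\top,\ \ M_{jj}>M_{ij}\text{ for all }i\ne j\}.
\]
The last condition is called \emph{diagonal dominance}. It says that each column has its unique largest entry on the diagonal. Li et al.\ use invertibility both in their model and in their proof, where they attribute it to diagonal dominance. It is in fact a separate hypothesis, and the theorem is false without it (Section~6).

\section{The Volume Minimization Criterion}

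VolMinNet fits a matrix $\hat T\in\mathbb T$ and a network $h:\mathcal X\to\Delta$. The simplex spanned by the columns of $\hat T$ has $(C-1)$-dimensional volume $\sqrt C\,|\det\hat T|/(C-1)!$. Criterion~(5) of \citet{li2021} therefore reads
\begin{equation}\label{eq:crit}
\min_{\hat T\in\mathbb T,\ h}\ |\det\hat T|
\qquad\text{subject to}\qquad
\hat Th(x)=\tilde p(x)\ \text{ for all }x\in\mathcal X.
\end{equation}

We keep two conventions of the original proof. First, having sufficiently many noisy data means that the constraint is imposed on $\tilde p$ itself. Second, the network can represent $p$, so that $(T,p)$ is feasible. Apart from this, $h$ may range over any class of maps from $\mathcal X$ to $\Delta$. A competitor $\hat T$ is not assumed to be invertible.

\section{Theoretical Results}

This section states the identifiability theorem and the matrix fact on which it rests. Both involve the circular cone
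\[
\cR=\{v\in\R^C:\ \one^\top v\ge\sqrt{C-1}\,\|v\|\}.
\]

\begin{definition}[Sufficiently scattered; \citealp{li2021}]\label{def:ss}
The posterior $p$ is sufficiently scattered if, for some $x_1,\dots,x_m\in\mathcal X$, the matrix $H=[p(x_1),\dots,p(x_m)]$ has two properties:
\begin{enumerate}
\item[(1)] $\cR\subseteq\cone(H)$;
\item[(2)] every orthogonal matrix $Q$ with $\cone(H)\subseteq\cone(Q)$ is a permutation matrix.
\end{enumerate}
\end{definition}

The cone $\cR$ is usually pictured through its cross-section, the ball inscribed in $\Delta$. We use a different picture: \emph{$\cR$ contains the unit sphere of $\R^C$ centered at $\one$}. Hence it contains every column of $\one\one^\top-Q$, for every orthogonal $Q$. The freedom to choose $Q$ gives the following.

\begin{proposition}\label{prop}
Let $A\in\R^{C\times C}$ satisfy $\one^\top A=\one^\top$ and $\cR\subseteq\cone(A)$. If $|\det A|\le1$, then $A$ is orthogonal.
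\end{proposition}

Appendix~A.1 proves Proposition~\ref{prop}. Applying it to $A=T^{-1}\hat T$ gives the main result.

\begin{theorem}[\citealp{li2021}, Theorem 1]\label{thm}
In the setting of Sections~2 and~3, let $p$ be sufficiently scattered. Then $(T,p)$ is an optimal solution of criterion~\eqref{eq:crit}, and every optimal solution $(\hat T,h)$ has $\hat T=T$ and $h(x)=p(x)$ for all $x\in\mathcal X$.
\end{theorem}

Appendix~A.2 proves Theorem~\ref{thm}. For a competitor with no more volume than $T$, condition~(1) makes $A$ orthogonal, condition~(2) makes it a permutation, and diagonal dominance makes it the identity.

\section{Related Works}

Earlier arguments fall into two groups, according to whether they rely on duality or on the extremal geometry of balls.

\textbf{Proofs by duality.} The sufficiently scattered condition comes from nonnegative matrix factorization \citep{huang2014}. \citet{fu2015} used it to prove identifiability of volume minimization by the argument described in Section~1. \citet{leplat2020} treated a column-stochastic left factor, which is the case relevant to label noise. Their proof, reproduced in \citet[Section~6.2]{vuthanh2024}, also uses dual cones, Hadamard's inequality and AM--GM. The variant of \citet{fu2018} keeps the first two tools and avoids AM--GM, but it does so by normalizing the rows of $H$, which changes the criterion. \citet{abdolali2024} apply AM--GM to the eigenvalues of a Gram matrix after passing to polar polytopes, again for a different criterion. Recent work on maximum-volume factorization still follows the earlier arguments \citep{qi2026}.

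Our reduction to the matrix $A$, and the use of condition~(2) and diagonal dominance at the end, are those of \citet{fu2015} and \citet{li2021}. We replace what lies in between. One expansion of a square takes the place of the computations with dual cones. One trace takes the place of the row bounds and Hadamard's inequality. No separate analysis of angles and lengths is needed in the case of equality. In exchange, we use one singular value decomposition.

\textbf{Proofs by extremal geometry.} Proposition~\ref{prop} is a matrix form of the classical fact that the smallest simplices containing a ball are regular, and we do not claim the statement as new. \citet{lin2015} obtain identifiability, under a purity condition, by studying the smallest simplices around a truncated ball. \citet{lin2018} and \citet{tatli2021} analyze related criteria through inscribed ellipsoids of maximal volume and John's theorem.

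The plan of bounding the sum of the semi-axes of an ellipsoid and then applying AM--GM is taken from the proof of the converse of John's theorem \citep{ball1992,ball1997}. Extracting the sum of the singular values as a trace against the polar factor is also standard; see, e.g., \citet{recht2010}. For $Q=I$, the columns of our test matrix lie on the familiar rays where $\cR$ touches the boundary of the nonnegative orthant \citep{barbarino2025}. What we add is the use of $\one\one^\top-Q$ for a general orthogonal $Q$, which we have not seen in this literature. It carries out Ball's plan directly on $A^{-1}$, without reducing the dimension, locating the center of an ellipsoid, or decomposing the identity over contact points. No result cited in this section is invoked in our proof.

\section{Examples}

We have made two points of the original statement explicit: $T$ is invertible, and volume is unsigned. The following examples show that neither can be dropped. They are not needed for the proof. Let $C=3$, let $p=(p_1,p_2,p_3)^\top$ be any sufficiently scattered posterior, and let $h$ range over all maps into $\Delta$. For $0\le a<1/3$, put
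\[
T_a=\begin{pmatrix}0.6&a&0\\0.4&1-2a&0.4\\0&a&0.6\end{pmatrix}\in\mathbb T,
\qquad \det T_a=0.36-1.2a.
\]

\textbf{Invertibility.} The matrix $T=T_{0.3}$ is diagonally dominant and singular. Replace its middle column by $(0.35,0.4,0.25)^\top$ to obtain another singular matrix $\hat T\in\mathbb T$. Then $\hat Th=Tp$ for $h=(p_1,\ \frac67p_2,\ p_3+\frac17p_2)^\top$. Both $(T,p)$ and $(\hat T,h)$ have volume zero, so both are optimal.

\textbf{Sign.} Let $T=T_{0.31}$ and $\hat T=T_{0.32}$. Then $\hat Th=Tp$ for $h=(p_1+\frac14p_2,\ \frac12p_2,\ p_3+\frac14p_2)^\top$, while $\det\hat T=-0.024<-0.012=\det T$. Minimizing the signed determinant would therefore miss $T$. On the other hand, if $\det T>0$ and the search is restricted to positive determinants, then Theorem~\ref{thm} applies to the objectives $\det\hat T$ and $\log\det\hat T$, since both increase strictly with the volume.

\section{Discussion and Conclusion}

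We have derived the identifiability theorem for VolMinNet from the nonnegativity of one trace. The same trace also says something about competitors that are only nearly optimal. For any feasible $\hat T$, inequality~\eqref{eq:trace} below shows that the singular values $\sigma_i$ of $\hat T^{-1}T$ satisfy $\sum_i\sigma_i\le C$. Since $\log t\le2(\sqrt t-1)$ for $t>0$,
\[
\log\frac{|\det\hat T|}{|\det T|}
=-\sum_{i=1}^C\log\sigma_i
\ \ge\ \sum_{i=1}^C(\sigma_i-1-\log\sigma_i)
\ \ge\ \sum_{i=1}^C(\sqrt{\sigma_i}-1)^2 .
\]
Thus a small excess of volume forces the change of basis to be nearly orthogonal. Like the original theorem, these statements concern the exact criterion~\eqref{eq:crit}. They do not address finite samples or the penalized objective used in training.

\begin{thebibliography}{99}\small

\bibitem[Abdolali et al.(2024)]{abdolali2024}
M.~Abdolali, G.~Barbarino and N.~Gillis. Dual simplex volume maximization for simplex-structured matrix factorization. arXiv:2403.20197, 2024.

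\bibitem[Ball(1992)]{ball1992}
K.~Ball. Ellipsoids of maximal volume in convex bodies. \emph{Geometriae Dedicata}, 41:241--250, 1992.

\bibitem[Ball(1997)]{ball1997}
K.~Ball. An elementary introduction to modern convex geometry. In \emph{Flavors of Geometry}, Cambridge University Press, 1997.

\bibitem[Barbarino et al.(2025)]{barbarino2025}
G.~Barbarino, N.~Gillis and S.~Saha. Robustness of minimum-volume nonnegative matrix factorization under an expanded sufficiently scattered condition. arXiv:2511.04291, 2025.

\bibitem[Fu et al.(2015)]{fu2015}
X.~Fu, W.-K.~Ma, K.~Huang and N.~D.~Sidiropoulos. Blind separation of quasi-stationary sources: Exploiting convex geometry in covariance domain. \emph{IEEE Trans. Signal Processing}, 63(9), 2015.

\bibitem[Fu et al.(2018)]{fu2018}
X.~Fu, K.~Huang and N.~D.~Sidiropoulos. On identifiability of nonnegative matrix factorization. \emph{IEEE Signal Processing Letters}, 25(3), 2018. arXiv:1709.00614.

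\bibitem[Huang et al.(2014)]{huang2014}
K.~Huang, N.~D.~Sidiropoulos and A.~Swami. Non-negative matrix factorization revisited: Uniqueness and algorithm for symmetric decomposition. \emph{IEEE Trans. Signal Processing}, 62(1), 2014.

\bibitem[Leplat et al.(2020)]{leplat2020}
V.~Leplat, N.~Gillis and A.~M.~S.~Ang. Blind audio source separation with minimum-volume beta-divergence NMF. \emph{IEEE Trans. Signal Processing}, 68, 2020. arXiv:1907.02404.

\bibitem[Li et al.(2021)]{li2021}
X.~Li, T.~Liu, B.~Han, G.~Niu and M.~Sugiyama. Provably end-to-end label-noise learning without anchor points. In \emph{ICML}, 2021. arXiv:2102.02400.

\bibitem[Lin et al.(2015)]{lin2015}
C.-H.~Lin, W.-K.~Ma, W.-C.~Li, C.-Y.~Chi and A.~Ambikapathi. Identifiability of the simplex volume minimization criterion for blind hyperspectral unmixing: The no-pure-pixel case. \emph{IEEE Trans. Geoscience and Remote Sensing}, 53(10), 2015. arXiv:1406.5273.

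\bibitem[Lin et al.(2018)]{lin2018}
C.-H.~Lin, R.~Wu, W.-K.~Ma, C.-Y.~Chi and Y.~Wang. Maximum volume inscribed ellipsoid: A new simplex-structured matrix factorization framework via facet enumeration and convex optimization. \emph{SIAM J. Imaging Sciences}, 11(2), 2018. arXiv:1708.02883.

\bibitem[Liu and Tao(2016)]{liu2016}
T.~Liu and D.~Tao. Classification with noisy labels by importance reweighting. \emph{IEEE Trans. Pattern Analysis and Machine Intelligence}, 38(3), 2016.

\bibitem[Patrini et al.(2017)]{patrini2017}
G.~Patrini, A.~Rozza, A.~K.~Menon, R.~Nock and L.~Qu. Making deep neural networks robust to label noise: A loss correction approach. In \emph{CVPR}, 2017.

\bibitem[Qi et al.(2026)]{qi2026}
Q.~Qi, Z.~Chen and P.~G.~M.~van der Heijden. Identification of NMF by choosing maximum-volume basis vectors. arXiv:2603.24227, 2026.

\bibitem[Recht et al.(2010)]{recht2010}
B.~Recht, M.~Fazel and P.~A.~Parrilo. Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization. \emph{SIAM Review}, 52(3), 2010. arXiv:0706.4138.

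\bibitem[Tatli and Erdogan(2021)]{tatli2021}
G.~Tatli and A.~T.~Erdogan. Polytopic matrix factorization: Determinant maximization based criterion and identifiability. \emph{IEEE Trans. Signal Processing}, 69, 2021. arXiv:2202.09638.

\bibitem[Vu Thanh(2024)]{vuthanh2024}
O.~Vu Thanh. Low-rank matrix factorizations with volume-based constraints and regularizations. arXiv:2412.06380, 2024.

\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Proof of Proposition 1}

Let $q$ be a unit vector and put $v=\one-q$. Expanding $\|\one-v\|^2=1$ gives
\[
2\,\one^\top v=(C-1)+\|v\|^2\ \ge\ 2\sqrt{C-1}\,\|v\| .
\]
Hence $\one-q\in\cR\subseteq\cone(A)$. The range of $A$ thus contains a whole sphere of $\R^C$, so $A$ is invertible. It follows that $\one^\top A^{-1}=\one^\top$, and that $A^{-1}(\one-q)\ge0$ for every unit vector $q$.

Take a singular value decomposition $A^{-1}=U\Sigma V^\top$ with $\Sigma=\mathrm{diag}(\sigma_1,\dots,\sigma_C)$, and put $Q=VU^\top$. The columns of $Q$ are unit vectors, so every entry of $A^{-1}(\one\one^\top-Q)$ is nonnegative. Therefore
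\begin{equation}\label{eq:trace}
0\ \le\ \tr\big(A^{-1}(\one\one^\top-Q)\big)
=\one^\top A^{-1}\one-\tr(U\Sigma U^\top)
=C-\sum_{i=1}^C\sigma_i .
\end{equation}
The positive numbers $\sigma_i$ thus have arithmetic mean at most $1$, while their product is $1/|\det A|\ge1$. By AM--GM and its equality case, they all equal $1$. Hence $A=VU^\top$ is orthogonal. \qed

\subsection{Proof of Theorem 1}

The pair $(T,p)$ is feasible. It suffices to show that every feasible pair $(\hat T,h)$ with $|\det\hat T|\le|\det T|$ equals $(T,p)$.

Put $A=T^{-1}\hat T$. Then $|\det A|\le1$, and $\one^\top A=\one^\top$ because $\one^\top T=\one^\top\hat T=\one^\top$. By \eqref{eq:model} and \eqref{eq:crit}, we have $p(x)=Ah(x)$ with $h(x)\ge0$ for every $x$. Together with condition~(1) of Definition~\ref{def:ss}, this gives
\[
\cR\subseteq\cone(H)\subseteq\cone(A).
\]
By Proposition~\ref{prop}, $A$ is orthogonal. By condition~(2), it is a permutation matrix. So the $j$th column of $\hat T=TA$ is the $\pi(j)$th column of $T$, for some permutation $\pi$. The unique largest entry of this column lies in row $j$ because $\hat T\in\mathbb T$, and in row $\pi(j)$ because $T\in\mathbb T$. Hence $\pi(j)=j$ for every $j$. Thus $A=I$, which gives $\hat T=T$ and $h(x)=p(x)$ for all $x\in\mathcal X$. \qed

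\end{document}
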